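# One Derivative per Ancilla: The Cost of Training Parametrized Quantum Circuits with a Small Ancillary Register

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many circuit-executions can be saved by attaching an ancillary register to a Parametrized Quantum Circuit (PQC). Stochastic Shadow Descent aims to save a factor of $d$, the number of parameters, with about $\log_2 d$ ancillas. We prove that $a$ ancillas save at most a factor of about $a$. Estimating the gradient to Euclidean error $\varepsilon$ from copies of the initial state requires $\tilde\Omega(d^2/(a\varepsilon^2))$ executions, and so does descending to an $\varepsilon$-stationary point of a 1-smooth objective. The ancillas may stay coherent throughout the optimization, the operations may be arbitrary and adaptive, and classical memory is unlimited. The hard circuits act on $2a+O(\log d)$ qubits. The proof rests on a new Fisher-information inequality for measurements with persistent quantum memory. Finally, we give a gradient estimator that matches the lower bound, up to logarithms, whenever $a\le d$ and $a^8\le d/\varepsilon^2$.

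## 1. Introduction

The Parameter-Shift Rule (PSR) [2] measures one partial derivative at a time. It therefore spends $O(d^2/\varepsilon^2)$ single-shot executions to estimate a $d$-dimensional gradient to Euclidean error $\varepsilon$. Joint measurements on many copies of the state can improve the dependence on $d$ [3], but they need a much larger machine.

Pramanik and Chandra [1] proposed a cheaper route. Their Inner Product Circuit (`IPC`) controls the parameter-shifts with $\lceil\log_2 d\rceil$ ancillas and returns an unbiased directional derivative, which drives their Stochastic Shadow Descent (`SSD`) algorithm. This raises a question about the whole architecture: how much can any algorithm gain from one main register and a few ancillas? We answer it here.

Section 1.1 fixes the model, Section 2 summarizes the results, and Section 3 relates them to earlier work. We prove the information inequality in Section 4 and the lower bound in Section 5. Section 6 presents the matching algorithm, and Section 7 concludes.

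### 1.1. Problem-Setting and Assumptions

The objective function of an $n$-qubit PQC is
$$
f(\theta)=\operatorname{Tr}\big[H\,U(\theta)\rho\,U(\theta)^\dagger\big],\qquad
U(\theta)=V_d e^{-i\theta_d\sigma_d/2}\cdots V_1e^{-i\theta_1\sigma_1/2}V_0 .
$$
Here the $V_j$ are fixed unitaries, the $\sigma_j$ are Pauli operators, and $\|H\|\le1$. We call $f$ 1-smooth if $\|\nabla^2f\|\le1$ everywhere.

**Assumption 1.** *The gates and $H$ are known. The initial state $\rho$ is unknown and is supplied one copy at a time. Its preparation cannot be run backwards.*

**Definition 1.** *An $a$-ancilla algorithm holds $a$ ancillary qubits, a random seed, and an unlimited classical record. In each of its $N$ executions, it:*

1. *receives a fresh copy of $\rho$ in the main register;*
2. *applies to the main register and the ancillas any quantum instrument with finitely many outcomes, chosen using the seed and the record;*
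3. *appends the outcome to the record and discards the main register.*

*The ancillas are carried over to the next execution. The output is a function of the seed and the record.*

The PSR, SPSA and `SSD` are all of this form. An execution may also apply the gates many times, invert or control them, and use any number of temporary qubits.

**Definition 2.** *An algorithm solves the* gradient task *if it returns $\nabla f(0)$ to Euclidean error $\varepsilon$. It solves the* training task *if it returns $\theta$ with $\|\nabla f(\theta)\|\le\varepsilon$ and $f(\theta)\le f(0)+1/20$. In both cases it must succeed with probability at least $2/3$.*

The second condition in the training task prevents an algorithm from obtaining a stationary point for free by climbing onto a barren plateau.

We write $\|\cdot\|_F$ for the Frobenius norm, and $c,C$ for positive absolute constants. The PSR has the following consequence, which we use several times.

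**(P)** *If $F$ is a trigonometric polynomial of degree at most one in each variable, then all its partial derivatives, of every order, are bounded by $\sup|F|$.*

## 2. Main Contributions

First, we bound the total Fisher information that an $a$-ancilla algorithm can extract from $N$ copies by $O(\kappa(a+1)N\log N)$ (Theorem 1). The constant $\kappa$ depends only on the observables being estimated and on $a$. For random observables on sufficiently many qubits it is $O(1)$.

Next, we deduce that both tasks require
$$
N=\Omega\!\left(\frac{d^2}{(a+1)\,\varepsilon^2\log(d/\varepsilon)}\right)
$$
executions, for every $\varepsilon$ below an absolute constant (Theorem 2). This also holds for pure initial states. With $O(\log d)$ ancillas, the PSR is therefore an optimal gradient estimator up to logarithmic factors.

Finally, we give an estimator that uses $\tilde O(d^2/(a\varepsilon^2)+da^7)$ executions on every PQC (Theorem 3). When the first term dominates, the optimal trade-off is
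$$
(\text{executions})\times(\text{ancillas})=\tilde\Theta(d^2/\varepsilon^2).
$$

## 3. Motivation

The convergence theorem of [1] gives $O(Ld(1+\eta^2)/\varepsilon^4)$ executions for an $L$-smooth objective, where $\eta^2$ bounds the variance of an estimated directional derivative. This is linear in $d$ if $\eta$ is a constant.

In the `IPC`, however, the index register is measured in the computational basis. One shot is thus equivalent to shifting a uniformly random parameter. When $H^2=I$, the variance of the resulting estimator, averaged over Gaussian directions, is at least $d(d-1)/2$. One might hope that a better circuit on the same qubits would remove this loss.

Existing lower bounds do not exclude that.

- The Cramér–Rao bound of Coyle et al. [4] concerns noisy evaluations of $f$.
- The Gill–Massar inequality [5] and the single-copy obstruction to backpropagation [3] allow no quantum memory between copies. Neither does the bound of Chen, Cotler, Huang and Li for random observables [6].
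- With $a$ qubits of memory, [6] proves a bound of $\Omega(2^{(n-a)/3})$ copies for all $4^n$ Pauli observables at constant precision. This decays exponentially in $a$, and is at most the sixth root of the number of observables.
- The sharper trade-offs of Chen, Gong and Ye [7] limit the number of copies over which the memory stays coherent.

Persistent ancillas do have power. One qubit can accumulate an arbitrarily weak bias over many samples [8], and Sinha [9] uses ancillas in this way to estimate many observables at once. Holevo's bound alone does not give the trade-off, since an algorithm could read $a$ bits out of its ancillas after every execution.

Our proof draws on three earlier ideas. Representing a quantum parameter locally by a classical random variable is the classical-simulation method of quantum metrology [12]. Information bounds for classical messages and streams appear in [13, 14]. Conditioning on a Gaussian observation of random strength is the information-theoretic form of stochastic localization [15]. What is new here is that a small memory makes an efficient classical simulation possible even for incompatible observables, and that the resulting process can be controlled without measuring the memory.

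## 4. Fisher Information with Ancillary Qubits

Let $O_1,\dots,O_d$ be traceless Hermitian operators on $\mathbb C^D$, and put
$$
\rho_g=\frac1D\Big(I+\sum_jg_jO_j\Big),\qquad g\in\mathbb R^d .
$$

**Definition 3.** *The family $(O_j)$ is $(r,\kappa)$-sparse if $\sum_j\|\Pi O_j\Pi\|_F^2\le\kappa\operatorname{Tr}\Pi$ for every orthogonal projector $\Pi$ of rank at most $r$.*

Taking $\Pi$ of rank one shows that $\|\sum_jg_jO_j\|\le\sqrt\kappa\,\|g\|$. Hence
$$
\tfrac12I\preceq D\rho_g\preceq\tfrac32I\qquad\text{whenever }\|g\|\le 1/(2\sqrt\kappa).\tag{1}
$$

**Theorem 1.** *Let $(O_j)$ be $(4^a,\kappa)$-sparse and let $\|g\|\le1/(2\sqrt\kappa)$. Fix the seed of an $a$-ancilla algorithm, and let $P_g$ be the law of its record $h=(h_1,\dots,h_N)$ on input $\rho_g$. Then*
$$
\mathcal I(g):=\mathbb E\,\|\nabla_g\ln P_g(h)\|^2\le192\,\kappa\,(a+1)\,N(1+\ln N).
$$

We attach to each execution a hidden, nearly Gaussian vector $b_t$, chosen so that the score $\nabla_g\ln P_g(h)$ is a multiple of $\mathbb E[\sum_tb_t\mid h]$. We then bound this conditional mean by a classical argument.

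### 4.1. Attaching Gaussian Labels to the Executions

The first step is a matrix analogue of the fact that a graph whose subgraphs are all sparse has an orientation of small out-degree [16].

**Proposition 1.** *Let $(O_j)$ be $(r,\kappa)$-sparse and let $\Pi$ have rank at most $r$. There are operators $B_j$ on the range of $\Pi$ such that*
$$
B_j+B_j^\dagger=\Pi O_j\Pi,\qquad\sum_jB_j^\dagger B_j\preceq\kappa\,\Pi .
$$

*Proof.* Consider $\operatorname{Tr}[\mu\sum_jB_j^\dagger B_j]$, where $\mu$ is a state on the range of $\Pi$ and $(B_j)$ satisfies the linear constraints. This function is linear in $\mu$ and convex in $(B_j)$. Its maximum over $\mu$ is coercive in $(B_j)$. By the minimax theorem, it suffices to make it at most $\kappa$ for each fixed $\mu$.

Work in an eigenbasis of $\mu$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $B_j$ be the strictly upper triangular part of $\Pi O_j\Pi$ plus half its diagonal. Let $\Pi_u$ project onto the eigenvectors with eigenvalue above $u$. Then
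$$
\sum_j\operatorname{Tr}[\mu B_j^\dagger B_j]
\le\sum_{j,k,l}\min(\mu_k,\mu_l)\,|(O_j)_{kl}|^2
=\int_0^\infty\sum_j\|\Pi_uO_j\Pi_u\|_F^2\,du .
$$
By sparsity, this is at most $\kappa\int_0^\infty\operatorname{Tr}\Pi_u\,du=\kappa$. ∎

Refining the outcomes of an instrument can only increase the Fisher information. We may therefore assume that the discarded qubits are measured and that each outcome has a single Kraus operator
$$
K:\mathbb C^{2^a}\otimes\mathbb C^D\to\mathbb C^{2^a}.
$$
Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^d$.

**Proposition 2.** *In the setting of Theorem 1, the record $h\sim P_g$ can be coupled with random vectors $b_1,\dots,b_N\in\mathbb R^d$ so that*
$$
\nabla_g\ln P_g(h)=4\sqrt\kappa\;\mathbb E\Big[\sum_tb_t\,\Big|\,h\Big],\tag{2}
$$
*and, for every $t$:*

- **(i)** $\mathbb E[b_t\mid h_{<t},b_{<t}]=0$;
- **(ii)** *given $(h_{\le t},b_{<t})$, the density of $b_t$ with respect to $\gamma$ is a polynomial of degree at most two;*
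- **(iii)** $I(b_{\le t}\,;\,h_{>t},b_{>t}\mid h_{\le t})\le a\ln2$.

*Proof.* Fix a Kraus operator $K$. It acts on the main register only through the $4^a$ linear functionals $\langle i|K(|i'\rangle\otimes\cdot)$. So $K=K(I\otimes\Pi)$ for a projector $\Pi$ of rank at most $4^a$.

Take the $B_j$ of Proposition 1 for this $\Pi$. For $\xi\in\mathbb R^d$, define
$$
M(\xi)=\Pi+\kappa^{-1/2}\sum_j\xi_jB_j,
$$
$$
T_K(\xi)=\tfrac14M(\xi)^\dagger M(\xi)+\Big(D\,\Pi\rho_g\Pi-\tfrac14\Pi-\tfrac1{4\kappa}\sum_jB_j^\dagger B_j\Big).
$$
The bracket is positive semidefinite by (1), so $T_K(\xi)\succeq0$. Thus
$$
\Lambda_{K,\xi}(\sigma)=K\big(\sigma\otimes T_K(\xi)/D\big)K^\dagger
$$
is completely positive. Computing Gaussian moments gives
$$
\int\Lambda_{K,\xi}(\sigma)\,d\gamma=K(\sigma\otimes\rho_g)K^\dagger,\qquad
4\sqrt\kappa\int\xi_j\Lambda_{K,\xi}(\sigma)\,d\gamma=K(\sigma\otimes\partial_j\rho_g)K^\dagger.\tag{3}
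$$

By the first identity, the maps $\Lambda_{K,\xi}\,d\gamma(\xi)$ form an instrument on the ancillas alone. Replace execution $t$ by this instrument, and call its outcome $(h_t,b_t)$. The choice of instrument depends on $h_{<t}$ but not on $b_{<t}$. The marginal law of $h$ is still $P_g$.

Differentiating $P_g(h)$ by the product rule and using the second identity in (3) gives (2). Summing the trace of that identity over $K$ gives $\operatorname{Tr}\partial_j\rho_g=0$, which proves (i). Property (ii) holds because $T_K$ is quadratic.

For (iii), condition on $(h_{\le t},b_{\le t})$. The ancillas are then in a state $\sigma\preceq I=2^a\cdot(I/2^a)$. So the law of the later outcomes is at most $2^a$ times the law obtained from maximally mixed ancillas. The latter depends only on $h_{\le t}$, and (iii) follows. ∎

### 4.2. Bounding the Conditional Mean

We use the identity of Guo, Shamai and Verdú [17]. Let $b$ be a square-integrable random vector, $S$ any side information, and $z$ an independent standard Gaussian vector. Then
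$$
I(b\,;\,b+z\mid S)=\frac12\int_0^1\operatorname{mmse}(b\mid\sqrt s\,b+z,\;S)\,ds,\tag{4}
$$
where $\operatorname{mmse}(b\mid\cdot)=\mathbb E\|b-\mathbb E[b\mid\cdot]\|^2$.

**Proposition 3.** *Properties (i)–(iii) imply*
$$
\mathbb E\,\Big\|\mathbb E\Big[\sum_tb_t\,\Big|\,h\Big]\Big\|^2\le12(a+1)N(1+\ln N).
$$

*Proof.* Fix $s\in[0,1]$. Let $z_1,\dots,z_N$ be standard Gaussian vectors, independent of each other and of $(h,b)$. Put
$$
x_t=\sqrt s\,b_t+z_t,\qquad y_t=b_t-\sqrt s\,z_t=(1+s)b_t-\sqrt s\,x_t .
$$
Let $\mathcal F_\tau$ be generated by $(h_{\le\tau},x_{\le\tau})$, and define
$$
\Delta_{t,\tau}=\mathbb E[y_t\mid\mathcal F_\tau]-\mathbb E[y_t\mid\mathcal F_{\tau-1}].
$$
By (i), $\mathbb E[y_t\mid\mathcal F_\tau]=0$ for $\tau<t$. Also $\mathbb E[y_t\mid h]=\mathbb E[b_t\mid h]$. Jensen's inequality and the orthogonality of martingale increments give the first inequality below, and Cauchy–Schwarz gives the second:
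$$
\mathbb E\,\Big\|\mathbb E\Big[\sum_tb_t\,\Big|\,h\Big]\Big\|^2
\le\sum_\tau\mathbb E\,\Big\|\sum_{t\le\tau}\Delta_{t,\tau}\Big\|^2
\le(1+\ln N)\sum_{t\le\tau}(\tau-t+1)\,\mathbb E\|\Delta_{t,\tau}\|^2 .
$$

Define $J_k(s)=\sum_{t\le k<\tau}\mathbb E\|\Delta_{t,\tau}\|^2$. A pair $t<\tau$ appears in $\tau-t$ of these sums, and $\tau-t+1\le2(\tau-t)$. So the last expression is at most
$$
(1+\ln N)\Big(\sum_t\mathbb E\|\Delta_{t,t}\|^2+2\sum_{k<N}J_k(s)\Big).\tag{5}
$$

*Information released immediately.* Condition on $(\mathcal F_{t-1},h_t)$. By (ii), the density $q$ of $b_t$ with respect to $\gamma$ is a mixture of nonnegative quadratic polynomials. Hence $q(\xi)=(1,\xi)^{\mathsf T}Q\,(1,\xi)$ with $Q\succeq0$ and $\operatorname{Tr}Q=1$. Since $Q^2\preceq Q$, we have $\|\nabla q\|\le2\sqrt q$.

Let $\mathbb E_0$ denote expectation when $b_t$ and $z_t$ are independent standard Gaussians. Under this law $x_t$ and $y_t$ are independent, $y_t$ has covariance $(1+s)I$, and $b_t=(y_t+\sqrt s\,x_t)/(1+s)$. Gaussian integration by parts in $y_t$ gives
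$$
\Delta_{t,t}=\frac{\mathbb E_0[y_t\,q(b_t)\mid x_t]}{\mathbb E_0[q(b_t)\mid x_t]}
=\frac{\mathbb E_0[\nabla q(b_t)\mid x_t]}{\mathbb E_0[q(b_t)\mid x_t]} .
$$
The last numerator has squared norm at most $4\,\mathbb E_0[q(b_t)\mid x_t]$. The denominator is the density of $x_t$ relative to its law under $\mathbb E_0$. Therefore $\mathbb E\|\Delta_{t,t}\|^2\le4$.

*Information released later.* Fix $k$ and write $F=(h_{>k},b_{>k})$. For $t\le k$, the vector $x_t$ is $\mathcal F_k$-measurable. Hence
$$
\begin{aligned}
J_k(s)&=(1+s)^2\big[\operatorname{mmse}(b_{\le k}\mid\mathcal F_k)-\operatorname{mmse}(b_{\le k}\mid\mathcal F_N)\big]\\
&\le4\big[\operatorname{mmse}(b_{\le k}\mid x_{\le k},h_{\le k})-\operatorname{mmse}(b_{\le k}\mid x_{\le k},h_{\le k},F)\big].
\end{aligned}
$$
The inequality holds because $(h_{>k},x_{>k})$ is a function of $F$ and independent noise.

Put $\bar x=b_{\le k}+z_{\le k}$. By (4), the chain rule, data processing and (iii),
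$$
\begin{aligned}
\int_0^1J_k(s)\,ds&\le8\big[I(b_{\le k};\bar x\mid h_{\le k})-I(b_{\le k};\bar x\mid h_{\le k},F)\big]\\
&=8\,I(F;\bar x\mid h_{\le k})\le8a\ln2 .
\end{aligned}
$$

Averaging (5) over $s\in[0,1]$ gives the bound $(1+\ln N)\,N\,(4+16a\ln2)$, which implies the claim. ∎

Theorem 1 follows from (2) and Proposition 3.

## 5. A Lower Bound on Circuit-Executions

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $a\ge0$, $0<\varepsilon\le c$ and $n\ge2a+4\log_2d+1$. There is an $n$-qubit PQC with $d$ parameters on which every $a$-ancilla algorithm for the gradient task, or for the training task, uses*
$$
N\ge\frac{c\,d^2}{(a+1)\,\varepsilon^2\log(d/\varepsilon)}
$$
*executions. This holds even under the promise that $f$ is 1-smooth. If $n\ge5a+8\log_2(d/\varepsilon)+1$, it holds under the further promise that $\rho$ is pure.*

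Throughout this section, $d$ is sufficiently large.

### 5.1. The Hard Circuit

Split the main register into one probe qubit and a data register of dimension $D=2^{n-1}\ge4^ad^4$. Let $O_1,\dots,O_d,O_1',\dots,O_d'$ be independent Haar-random conjugates of a fixed traceless reflection on $\mathbb C^D$. Observables of this kind were used in [6]. Define
$$
P_j=|0\rangle\langle0|\otimes O_j'+|1\rangle\langle1|\otimes O_j,\qquad
U(\theta)=\prod_je^{-i\theta_jP_j/2},\qquad
H=-\frac{X+Y}{\sqrt2}\otimes I .
$$
Each $P_j$ is a traceless reflection, and so is conjugate to a Pauli operator. The circuit therefore has the form required in Section 1.1.

Let $f_g$ be the objective for the initial state $|+\rangle\langle+|\otimes\rho_g$. The probe qubit is in a known state, so it can be absorbed into the instruments when we apply Theorem 1. With $O_0=I$,
$$
f_g=F_0+\sum_{l=1}^dg_lF_l,\qquad F_l=-\frac{\operatorname{Re}\zeta_l+\operatorname{Im}\zeta_l}{\sqrt2},
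$$
$$
\zeta_l(\theta)=\frac1D\operatorname{Tr}\Big[O_l\Big(\prod_je^{-i\theta_jO_j'/2}\Big)^\dagger\prod_je^{-i\theta_jO_j/2}\Big].
$$
Put $\Phi(\theta)=\prod_j\cos^2(\theta_j/2)$. The reflections are independent and have mean zero, so
$$
\mathbb EF_0=-\Phi/\sqrt2,\qquad\mathbb EF_l=-\partial_l\Phi/\sqrt2\quad(l\ge1).
$$

**Proposition 4.** *The reflections can be chosen so that $(O_j)_{j=1}^d$ is $(4^a,\kappa)$-sparse for an absolute constant $\kappa$, and $\sup_\theta|F_l-\mathbb EF_l|\le d^{-2}$ for all $0\le l\le d$.*

*Proof.* We use concentration of measure [18, Theorem 5.17]. Suppose a real function of independent Haar unitaries is $\lambda$-Lipschitz for the $\ell_2$-sum of their Frobenius distances. Then it deviates from its mean by $u$ with probability at most $2e^{-cDu^2/\lambda^2}$.

Fix $k\le4^a$ and consider the trilinear form
$$
\beta(V,V',(Y_j))=\operatorname{Re}\sum_j\operatorname{Tr}[Y_jV^\dagger O_jV'].
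$$
Here $V,V'$ are $D\times k$ contractions, and the $k\times k$ matrices $Y_j$ satisfy $\sum_j\|Y_j\|_F^2\le1$. Every projector of rank $k$ obeys $\sum_j\|\Pi O_j\Pi\|_F^2\le(\sup\beta)^2$.

For fixed arguments, $\beta$ has mean zero and is 2-Lipschitz in the Haar unitaries. Take $\frac16$-nets of the three unit balls. Their product has at most $13^{4Dk+2dk^2}\le13^{6Dk}$ points, and $\sup\beta$ is at most twice the maximum over these points. A union bound gives $\sup\beta\le C\sqrt k$, except with probability $e^{-Dk}$. Summing over $k$ shows that sparsity holds with probability $1-o(1)$.

For fixed $\theta$, the function $F_l(\theta)$ is $C\sqrt{d/D}$-Lipschitz in the unitaries. It thus deviates by $d^{-2}/2$ with probability at most $2e^{-cD^2/d^5}\le2e^{-cd^3}$. By (P), it suffices to control a grid of $e^{O(d\log d)}$ values of $\theta$. A second union bound completes the proof. ∎

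Fix such reflections, and let $r_0=\min\{1/10,\,1/(2\sqrt\kappa)\}$. The next statement shows that solving either task reveals $g$.

**Proposition 5.** *Let $\|g\|\le r_0$. Then $\|\nabla^2f_g\|\le1/2$ everywhere. Moreover,*
$$
\nabla f_g(\theta)=\nabla F_0(\theta)+A(\theta)g
$$
*for a known matrix $A(\theta)$, and $\|A(\theta)^{-1}\|\le10$ whenever $f_g(\theta)\le f_g(0)+0.06$.*

*Proof.* Let $\bar f=-(\Phi+\langle g,\nabla\Phi\rangle)/\sqrt2$. Proposition 4 gives $|f_g-\bar f|\le d^{-3/2}$. By (P), their Hessians differ by at most $d^{-1/2}$ in norm.

Write $\Phi(\theta)=\mathbb Ee^{i\langle\theta,\omega\rangle}$, where the $\omega_j$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For a unit vector $u$, we have $\mathbb E\langle u,\omega\rangle^2=\frac12$ and $\mathbb E\langle u,\omega\rangle^4\le\frac34$. Hence
$$
|u^{\mathsf T}\nabla^2\bar f\,u|\le\tfrac1{\sqrt2}\,\mathbb E\big[(1+|\langle g,\omega\rangle|)\langle u,\omega\rangle^2\big]\le0.4,
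$$
which proves the first claim.

The same representation gives $|\langle g,\nabla\Phi\rangle|\le0.071$. Since $f_g(0)=-1/\sqrt2$, the condition $f_g(\theta)\le f_g(0)+0.06$ forces $\Phi(\theta)\ge0.8$.

Put $t_j=\tan(\theta_j/2)$. From $1+\|t\|^2\le1/\Phi$ we get $\|t\|^2\le1/4$. By (P), the matrix $A_{jl}=\partial_jF_l$ is within $1/d$ in norm of
$$
-\frac{\nabla^2\Phi}{\sqrt2}=\frac\Phi{\sqrt2}\Big(\tfrac12\operatorname{diag}(1+t_j^2)-tt^{\mathsf T}\Big)\succeq0.14\,I .
$$
Its least singular value is therefore at least $0.1$. ∎

### 5.2. Pure Initial States

Diagonalize $\rho_g=\sum_k\lambda_k|e_k\rangle\langle e_k|$. Let $|\psi\rangle=\sum_k\pm\sqrt{\lambda_k}\,|e_k\rangle$ with independent uniform signs, and write $\psi=|\psi\rangle\langle\psi|$. Then $\mathbb E\psi=\rho_g$. Let $f_\psi$ be the objective when the data register starts in $\psi$.

**Proposition 6.** *Let $\|g\|\le r_0$, $D\ge32^a(d/\varepsilon)^8$ and $N\le d^2/\varepsilon^2$.*

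1. *With probability at least $0.99$, $\sup_\theta|f_\psi-f_g|\le\varepsilon/(100d)$.*
2. *The record of an $a$-ancilla algorithm on $N$ copies of the same random $\psi$ is within total variation distance $0.01$ of its record on $\rho_g$.*

*Proof.* The Hanson–Wright inequality [19] states that a quadratic form with matrix $M$ in independent signs deviates from its mean by $u$ with probability at most $2\exp(-c\min\{u^2/\|M\|_F^2,\,u/\|M\|\})$. By (1), it gives
$$
\Pr\big[|\operatorname{Tr}E(\psi-\rho_g)|>u\big]\le2e^{-cDu^2}\tag{6}
$$
for every Hermitian $E$ with $\|E\|\le1$. Part 1 follows from (P) and a union bound over a grid of $e^{O(d\log(d/\varepsilon))}$ values of $\theta$.

For part 2, we use the following fact [20, Lemma 1]. If $\varphi(\psi,w)$ is centered and $v$-subgaussian for every fixed $w$, then $\mathbb E\varphi(\psi,W)\le v\sqrt{2I(\psi;W)}$ for every random variable $W$. Choosing $E$ in (6) as a function of $W$ gives
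$$
\mathbb E\,\big\|\mathbb E[\psi\mid W]-\rho_g\big\|_1\le C\sqrt{I(\psi;W)/D}.\tag{7}
$$

Let hybrid $t$ supply $\psi$ to the first $t$ executions and $\rho_g$ to the others. Just before execution $t$, the states in hybrids $t$ and $t-1$ differ by
$$
\Xi=\mathbb E[\sigma(\psi)\otimes(\psi-\rho_g)],
$$
where $\sigma(\psi)$ is the state of the record and the ancillas. From then on, both hybrids apply the same channel.

Expanding in the $4^a$ Pauli operators $P$ on the ancillas gives
$$
\|\Xi\|_1\le\sum_P\|\operatorname{Tr}_{\rm anc}(P\Xi)\|_1 .
$$
Each term is at most the left side of (7), with $W$ consisting of the record and the result of measuring $P$. This $W$ is obtained from fewer than $N$ copies, so $I(\psi;W)\le N\ln D$ by Holevo's bound. Summing over $t$, the total distance is at most $C\,4^aN\sqrt{N\ln D/D}\le0.01$. ∎

### 5.3. Proof of Theorem 2

We may assume $N\le d^2/\varepsilon^2$. Put $R=500\varepsilon$, and take $c$ small enough that $R\le r_0$.

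*From either task to an estimate of $g$.* If the algorithm returns a gradient estimate $v$, set $\hat g=A(0)^{-1}(v-\nabla F_0(0))$. If it returns a point $\theta$, set $\hat g=-A(\theta)^{-1}\nabla F_0(\theta)$, or $\hat g=0$ if $A(\theta)$ is singular. We claim that, on input $\rho_g$ with $\|g\|\le R$,
$$
\Pr\big[\|\hat g-g\|\le20\varepsilon\big]\ge0.6.\tag{8}
$$
For an algorithm that is correct on mixed states, this follows directly from Proposition 5.

Suppose instead that it is correct only on pure states, and run it on $\psi$. On the event in part 1 of Proposition 6, property (P) shows that $f_\psi$ is 1-smooth and that $\|\nabla f_\psi-\nabla f_g\|\le\varepsilon$ everywhere. By Proposition 5, success then implies $\|\hat g-g\|\le20\varepsilon$. Part 2 of Proposition 6 transfers this conclusion to the input $\rho_g$, which proves (8).

*Amplification.* Repeat the algorithm a constant number of times, reusing the ancillas. Select an estimate that lies within $40\varepsilon$ of more than half of the estimates, or any estimate if there is none. Its error is at most $60\varepsilon$, except with probability $1/200$.

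Project this estimate onto the cube $[-R/\sqrt d,R/\sqrt d]^d$. For every $g$ in the cube, the result $\tilde g$ satisfies
$$
\mathbb E\|\tilde g-g\|^2\le(60\varepsilon)^2+4R^2/200\le R^2/20 .
$$

*Conclusion.* The van Trees inequality [21] states that, for a continuously differentiable prior density $p$ vanishing on the boundary of the cube,
$$
\mathbb E\|\tilde g-g\|^2\ge\frac{d^2}{\mathbb E_p\,\mathcal I(g)+\int\|\nabla p\|^2/p}.
$$
It applies for each value of the seed. Indeed, each $P_g(h)$ is a polynomial in $g$, and by (1) it is either positive or identically zero on the cube.

For $p(g)\propto\prod_j\cos^2(\pi\sqrt d\,g_j/2R)$, the integral equals $\pi^2d^2/R^2$. Applying Theorem 1 to the repeated algorithm, we obtain
$$
C(a+1)N(1+\ln N)\ge(20-\pi^2)\,d^2/R^2 .
$$
Since $\ln N\le2\ln(d/\varepsilon)$, the theorem follows. ∎

### 5.4. Consequences

Suppose an $a$-ancilla procedure uses $k$ executions to estimate any directional derivative without bias and with variance at most $\eta^2$. Averaging over $O(d(1+\eta^2))$ Gaussian directions solves the gradient task at constant $\varepsilon$. On the circuit above, therefore,
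$$
k(1+\eta^2)=\Omega\!\left(\frac d{(a+1)\log d}\right).
$$
So, under Assumption 1, no replacement for the `IPC` with $O(\log d)$ ancillas has both constant cost and constant variance.

Theorem 2 also applies to shadow tomography, because partial derivatives are expectation values of known observables of norm at most one. Estimating $d$ such observables, each to error $\delta\le c/\sqrt d$, requires $\tilde\Omega(d/((a+1)\delta^2))$ copies in the worst case.

## 6. Estimating One Derivative per Ancilla

We now show that the factor $a$ can be gained on every PQC. Put $G_j=\partial_j(U^\dagger HU)$ at the point of interest. Then $\|G_j\|\le1$ and $\partial_jf=\operatorname{Tr}\rho\,G_j$.

Split the coordinates into $\lceil d/a\rceil$ blocks of size $k\le a$. As in [8, 9], each ancilla accumulates a small rotation over many executions. We first whiten the observables, which keeps the ancillas from disturbing one another. Below, $C_0$ is a large absolute constant.

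---

**Algorithm 1.** Gradient estimation on one block

1. **Inputs:** Observables $G_1,\dots,G_k$ and tolerance $\delta=\varepsilon/\sqrt{3d}$.
2. By direct measurement, form a symmetric estimate $\hat\Sigma$ of $\Sigma_{jl}=\operatorname{Re}\operatorname{Tr}\rho\,G_jG_l$ with entrywise error $1/(2k)$.
3. Diagonalize $I+\hat\Sigma=\sum_l\lambda_lu_lu_l^{\mathsf T}$, and set $Q_l=\lambda_l^{-1/2}\sum_j(u_l)_jG_j$.
4. Set $r=k^{-3}$. By direct measurement, find $\hat q_l$ within $r$ of $q_l=\operatorname{Tr}\rho\,Q_l$.
5. **While** $r>\delta$:
   - Set $S_l=Q_l-\hat q_lI$, $w=\lceil C_0/r^2\rceil$ and $\alpha=1/(2wr)$.
   - Prepare the ancillas in $|+\rangle^{\otimes k}$. Apply $\exp(-i\alpha\sum_lZ_l\otimes S_l)$ in each of $w$ executions, and then measure every $Y_l$.
   - Repeat the previous step to obtain estimates $m_l$ of $\langle Y_l\rangle$ with error $1/20$. Clip them to $[-\sin1,\sin1]$.
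   - Update $\hat q_l\leftarrow\hat q_l+r\arcsin m_l$ and $r\leftarrow r/2$.
6. **Output:** $\sum_l\sqrt{\lambda_l}\,\hat q_lu_l$.

---

**Theorem 3.** *Let $1\le a\le d$ and $0<\varepsilon\le1/2$. For every PQC and every initial state, running Algorithm 1 on each block solves the gradient task with $a$ ancillas and*
$$
O\!\left(\Big(\frac{d^2}{a\varepsilon^2}+d\,a^7\Big)\log\frac d\varepsilon\right)
$$
*executions.*

*Proof.* By Hoeffding's inequality and a union bound, a factor $O(\log(d/\varepsilon))$ in the sample sizes makes all empirical estimates meet their tolerances with probability at least $2/3$. Assume that they do.

Then $\lambda_l\ge1/2$, $\sum_l\lambda_l\le3k$ and $\Sigma\preceq I+\hat\Sigma$. The Gram matrix $(\operatorname{Tr}\rho\,Q_lQ_j)$ is positive semidefinite with real part at most $I$, so it is at most $2I$. Also $|q_l|\le1$.

We show that the loop maintains $|e_l|\le r$, where $e_l=q_l-\hat q_l$. Suppose this holds at the start of a round. The matrix $\Gamma_{lj}=\operatorname{Tr}\rho\,S_lS_j$ is obtained from the previous Gram matrix by subtracting $qq^{\mathsf T}$ and adding $ee^{\mathsf T}$. Hence $\|\Gamma\|\le3$. Furthermore, $\|\sum_jz_jS_j\|\le4k$ for all $z\in[-1,1]^k$.

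Fix $l$, and let $S_z=\sum_{j\ne l}z_jS_j$ with independent uniform signs $z_j$. After $w$ executions,
$$
\langle X_l\rangle+i\langle Y_l\rangle=\mathbb E_z\,\chi_z^{\,w},\qquad
\chi_z=\operatorname{Tr}\big[\rho\,e^{i\alpha(S_z+S_l)}e^{-i\alpha(S_z-S_l)}\big].
$$
Taylor expansion gives
$$
\chi_z=1+2i\alpha e_l-2\alpha^2\Gamma_{ll}+2i\alpha^2\sum_{j\ne l}z_j\operatorname{Im}\Gamma_{lj}+O(\alpha^3k^3).
$$
The random sum has mean absolute value at most $\|\Gamma\|\le3$, and $\alpha k^3\le1$. Hence $\mathbb E_z|\chi_z-e^{2i\alpha e_l}|\le C\alpha^2$. Both numbers lie in the unit disc, so
$$
\big|\mathbb E_z\,\chi_z^{\,w}-e^{ie_l/r}\big|\le Cw\alpha^2\le\frac C{4C_0}\le\frac1{20}.
$$
Thus $|m_l-\sin(e_l/r)|\le1/10$. The sine has slope above $1/2$ on $[-1,1]$, so the updated error is at most $r/5$. The invariant is preserved.

At termination, the squared error on the block is $\sum_l\lambda_le_l^2\le3k\delta^2$. Summed over the blocks, this is at most $\varepsilon^2$.

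Apart from the logarithmic factor, Step 2 costs $O(k^4)$ executions. Step 4 costs $O(k^8)$, since $\|Q_l\|\le\sqrt{2k}$. The costs of the rounds form a geometric series with sum $O(\delta^{-2})$. Multiplying by the number of blocks gives the result. ∎

## 7. Conclusions

An ancillary register reduces the worst-case number of executions needed for a gradient in proportion to its number of qubits, and by no more, up to logarithms. A register of logarithmic size can address all $d$ parameters in superposition, but saving a factor of $d$ requires nearly $d$ ancillas. The same lower bound holds for training, even on 1-smooth objectives.

These results have three limits.

- They count copies of the initial state, not gates, and they rely on Assumption 1. If the preparation can be inverted, coherent gradient estimation is faster [10, 11].
- The lower bound needs the ancillary register to be smaller than about half the main register. We do not know whether it persists when the ancillas can store several whole copies of the state.
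- The upper bound concerns the gradient task and matches only when $a^8\le d/\varepsilon^2$. This covers $a\le d^{1/8}$ at every precision, and all $a\le d$ when $\varepsilon\le d^{-7/2}$. The remaining range is open.
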